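# Attainable influence functions of depth-weighted L-statistics, and application to efficient estimation of location

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the line, a suitable weight function makes an L-statistic efficient. We ask whether this remains true for depth-weighted L-statistics in $\mathbb R^d$, $d\ge2$, allowing weights of either sign. The answer depends on the depth. For the spatial depth, at every spherical density that is continuous off its center, the influence functions of smooth trimming weights are dense among all square integrable, orthogonally equivariant functions. Consequently one affine equivariant statistic, with a data-driven weight, attains the Cramér–Rao bound at every elliptical density with finite Fisher information. Matrix weights do so at every positive, continuous, centrally symmetric density with finite Fisher information. The Tukey depth and its Huber-type and smoothed generalizations behave differently. At the Student distribution with $\nu>2$ degrees of freedom, the best efficiency over all weights satisfying the usual integrability conditions tends to $1-2/\nu$ as $d\to\infty$, which is also the limit for the sample mean. For $\nu\le2$ it equals one in all large dimensions.

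**Keywords:** adaptive estimation; depth function; efficiency; influence function; L-statistic; spatial rank

**AMS Subject Classification:** Primary 62G20; Secondary 62G35, 62H12

## 1. Introduction

Univariate L-statistics can be tuned to the underlying distribution. Under regularity conditions, some weight function attains the Cramér–Rao bound (Jung, 1955; Chernoff, Gastwirth, and Johns, 1967). This weight may take negative values, as it does for the Cauchy law. L-statistics also reproduce the influence function (IF) of an M-estimator (Jaeckel, 1971a), and their weights can be chosen adaptively (Sacks, 1975).

The multivariate counterparts are the depth-weighted L-statistics, or DL-statistics (Liu, 1990; Liu, Parelius, and Singh, 1999). Their limit theory was developed by Dümbgen (1992), Gao (2003), Massé (2004), and Zuo, Cui, and He (2004), and recently for hard trimming by Cholaquidis *et al.* (2025). Zuo (2006) asked whether depth trimming retains the advantages that univariate trimming has over the mean, and studied this for projection depth. Dang, Serfling, and Zhou (2009), henceforth DSZ, derived the IFs for the spatial, simplicial, and generalized Tukey depths. They also compared spatial, projection, and generalized Tukey DL-statistics numerically.

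The efficiencies reported in this literature concern particular weights. To our knowledge, the best efficiency that a given depth permits has not been determined. The difficulty is that the IF of a DL-statistic contains an integral of the IF of the depth, so the weight cannot be read off from the score. DSZ had to evaluate this integral numerically even for spherical distributions.

Here we study the range of the map from weights to IFs. For the spatial depth the range is dense at every spherical density continuous off its center, with no moment or shape condition. This yields multivariate versions of the three univariate results above. For Tukey-type depths there is an obstruction: at high-dimensional Student models with finite variance, no weight improves on the sample mean in the limit. We do not treat the simplicial depth.

Efficient estimators of other kinds are known, including adaptive estimators for elliptical models (Bickel, 1982) and depth-weighted likelihood estimators for parametric models (Agostinelli *et al.*, 2025). Our question is what can be achieved by averaging the observations with weights determined by depth.

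Section 2 studies the attainable IFs. Section 3 constructs the efficient statistics. Proofs are in the Appendix.

## 2. Attainable IFs for selected depth functions

Throughout, $d\ge2$ and $S(x)=x/|x|$, with $S(0)=0$. A DL-statistic is the sample version of

$$L(F)=\frac{\int x\,W(D(x,F))\,F(dx)}{\int W(D(x,F))\,F(dx)},\tag{1}$$

where $D$ is a depth and $W$ is a real-valued weight.

Let $X\sim F$ have a spherical density $f(|x|)$, with $f$ continuous on $(0,\infty)$. Let $G$ and $g$ be the law and density of $|X|$. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, and $\cos(\cdot,\cdot)$ for the inner product, norm, and cosine in $L^2(G)$. Let $\Theta$ be uniform on the unit sphere, with first coordinate $T$. The depths below satisfy three conditions.

**(A1)** $D(x,F)=\delta(|x|)$, where $\delta$ is $C^1$ on $(0,\infty)$ and $\delta'<0$.

**(A2)** For $z\ne0$ and $s>0$,

$$E\{\Theta\,\mathrm{IF}(z;D(s\Theta,F),F)\}=-\delta'(s)\,\lambda(|z|,s)\,S(z).$$

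Here $\lambda(\cdot,s)$ is nonnegative, nondecreasing, locally absolutely continuous, and bounded locally uniformly in $s$.

**(A3)** $\int\{\partial_r\lambda(r,s)+(d-1)\lambda(r,s)/r\}\,G(dr)=1$ for all $s>0$.

Put $w=W\circ\delta$. The formula of Zuo, Cui, and Young (2004), which is Lemma 3.1 of DSZ, becomes

$$\mathrm{IF}(z;L,F)=\frac{\psi_w(|z|)\,S(z)}{\int w\,dG},\qquad \psi_w(r)=rw(r)-\int s\,w'(s)\,\lambda(r,s)\,G(ds).\tag{2}$$

Call a $C^1$ weight *admissible* if $w\in L^1(G)$ and both $rw(r)$ and $\int s|w'(s)|\lambda(r,s)\,G(ds)$ belong to $L^2(G)$. The last two requirements follow from conditions (D2) and (D4) of the limit theorem in DSZ. Let $\mathcal W$ be the class of *trimming weights*: $C^\infty$ weights that vanish near the lower end of the range of $\delta$ and are constant near its upper end. These are admissible and have bounded $\psi_w$.

A density has finite Fisher information if its square root has a square integrable weak gradient. In that case put $\phi=-f'/f$. When $\int w\,dG\ne0$, define the *efficiency* $e(W)$ as the ratio of the Cramér–Rao bound to the covariance of the IF in (2). Both are multiples of the identity. The latter is the asymptotic covariance in the limit theorem of DSZ. Let $e^*$ be the supremum of $e(W)$ over admissible weights.

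**Lemma 2.1.** *Assume (A1)–(A3) and finite Fisher information. For admissible $W$ we have $\langle\psi_w,\phi\rangle=d\int w\,dG$. Hence $e(W)=\cos^2(\psi_w,\phi)$.*

So $e^*=1$ if the $\psi_w$ are dense in $L^2(G)$. Their orthogonal complement is governed by the operator

$$\mathcal Pb(s)=\int\{\partial_r\lambda(r,s)-\lambda(r,s)/r\}\,b(r)\,G(dr).$$

**Lemma 2.2.** *Assume (A1)–(A3).*

*(i) Let $v\in L^2(G)$ be orthogonal to $\psi_w$ for all $W\in\mathcal W$, and put $b(s)=\int\lambda(r,s)v(r)\,G(dr)$. Then $b/r\in L^1(G)$ and $b=\mathcal Pb$. If $b=0$ $G$-a.e., then $v=0$.*

*(ii) Let $f$ be positive and $C^1$, with finite Fisher information. Let $b\in C^1(0,\infty)$ satisfy $b=\mathcal Pb$. Suppose that $b/r$ and*

$$v=-b'+(\phi-d/r)\,b\tag{3}$$

*belong to $L^2(G)$, with $v\ne0$. Then $v$ is orthogonal to every admissible $\psi_w$, and $e^*\le1-\cos^2(v,\phi)$.*

Informally, $v$ describes a perturbation of $F$ that moves no depth-trimmed mean, and $b(s)$ is the resulting displacement of the depth contour of radius $s$.

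### 2.1. The spatial depth

The spatial rank of $x$ relative to a distribution $P$ is $R_P(x)=\int S(x-y)\,P(dy)$, and the spatial depth is $1-|R_P(x)|$. For $\rho\ge0$, put $\Delta=(1+\rho^2-2\rho T)^{1/2}$ and

$$\kappa(\rho)=E\frac{T(T-\rho)}{\Delta},\qquad A(\rho)=E\frac{1-T^2}{\Delta^3},\qquad B(\rho)=E\frac{T(1-T^2)}{\Delta^3}.$$

Also put $k(\rho)=\rho B(\rho)-\kappa(\rho)$. The following inequality is the key step. It does not involve $F$.

**Lemma 2.3.** *The function $\kappa$ is absolutely continuous and decreases from $1/d$ to $0$. For positive $\rho\ne1$ we have $\kappa'=-B$ and $(d-1)\kappa+\rho B=A$. Moreover, $K(\rho)=k(\rho)+k(1/\rho)+1/d$ satisfies*

$$0<\rho B(\rho)\le K(\rho)<2\{A(\rho)A(1/\rho)\}^{1/2}.\tag{4}$$

**Theorem 2.4.** *Let $D$ be the spatial depth, and let $F$ have a spherical density that is continuous off the origin. Then (A1)–(A3) hold, and $\{\psi_w:W\in\mathcal W\}$ is dense in $L^2(G)$. If the Fisher information is finite, then $\sup_{W\in\mathcal W}e(W)=1$.*

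Note that:

1. The density may be multimodal, may vanish on shells, and may have arbitrarily heavy tails.
2. Trimming weights already satisfy the conditions that DSZ need for asymptotic normality. Efficiency arbitrarily close to one is therefore available with a fixed weight and a bounded IF.

*Comparison with the projection depth.* Take the median and MAD as location and scale. Suppose that the marginal density $f_1$ is positive and continuous near zero and near the MAD. Corollary 1 of Zuo (2006) gives the constant kernel $\lambda=E|T|/\{2f_1(0)\}=1/\{(d-1)E|X|^{-1}\}$. In Lemma 2.2(i), $b$ is then constant and $b=-b/(d-1)$, so $b=0$. Thus the conclusions of Theorem 2.4 also hold for projection depth. For the spatial depth, different contours move by different amounts, and (4) is needed.

### 2.2. Matrix weights

Without spherical symmetry we let the weight depend on the whole spatial rank. A related class, based on integrals of spatial quantiles, was proposed by Chaudhuri (1996).

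Let $\mathcal J$ consist of the even $C^\infty$ maps $J:\mathbb R^d\to\mathbb R^{d\times d}$ that vanish on $\{|u|\ge1-\alpha\}$ for some $\alpha\in(0,1)$. Define

$$\Gamma(P)=\int J(R_P(x))\,P(dx),\qquad L(P)=\Gamma(P)^{-1}\int J(R_P(x))\,x\,P(dx).\tag{5}$$

The choice $J(u)=W(1-|u|)I$, with $W\in\mathcal W$, gives (1) for the spatial depth. Let $J'(u)[h]$ denote the derivative in direction $h$. Then $\mathrm{IF}(z;P)=\Gamma(P)^{-1}\Psi_J(z)$, where

$$\Psi_J(z)=J(R_P(z))(z-L)+\int J'(R_P(x))[S(x-z)-R_P(x)]\,(x-L)\,P(dx).\tag{6}$$

If $P$ is centrally symmetric about $\mu$, then $L=\mu$. In that case we use (6) with $L=\mu$ even when $\Gamma(P)$ is singular.

**Theorem 2.5.** *Let $P$ have a positive continuous density that is centrally symmetric about the origin. Then $\{\Psi_J:J\in\mathcal J\}$ is dense in the space of odd functions in $L^2(P;\mathbb R^d)$.*

### 2.3. Tukey and generalized Tukey depths

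The generalized Tukey depth of Zhang (2002) is $1/(1+O)$, where

$$O(x,F)=\sup_{|u|=1}E\,g_0\{u^{\top}(x-X)/\sigma(F_u)\}.$$

Here $\sigma$ is a sign-invariant scale functional with bounded IF, such as the MAD. We assume that

$$g_0(y)=c_1+c_2\Pr(\varepsilon\le y),\qquad c_2>0,$$

where $\varepsilon$ has finite moments of all orders. Degenerate, uniform, and logistic $\varepsilon$ give the three examples in DSZ: the Tukey depth, its Huber-type version, and its smoothed version.

Let $F$ be the Student law of $X=Z/\chi_\nu$, where $Z\sim N(0,I_d)$ and $\chi_\nu$ are independent. Then $f(r)\propto(1+r^2)^{-(\nu+d)/2}$, and the law $F_1$ of $X_1$ does not depend on $d$. Let $\eta=\sigma(F_1)\varepsilon$ be independent of $X$, and let $p$ be the density of $X_1+\eta$.

We use the IF of the depth in the form given by Romanazzi (2001) for the Tukey depth, and by Theorem 2.7 of DSZ for its generalizations. The term coming from $\sigma$ is even in the direction $u$, so it drops out of (A2). What remains is

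$$\lambda(r,s)=E\{T\,1(rT+\eta>s)\}/p(s).\tag{7}$$

**Theorem 2.6.** *Fix $g_0$ and $\sigma$ as above. Let $e_d^*(\nu)$ be the value of $e^*$ at the $d$-variate Student law with $\nu$ degrees of freedom.*

*(i) If $0<\nu\le2$, then $e_d^*(\nu)=1$ for all sufficiently large $d$.*

*(ii) If $\nu>2$, then $\lim_{d\to\infty}e_d^*(\nu)=1-2/\nu$.*

For $\nu>2$ the sample mean has efficiency

$$\frac{(\nu-2)(\nu+d+2)}{\nu(\nu+d)}\longrightarrow1-\frac2\nu.\tag{8}$$

So in case (ii) weighting gains nothing in the limit, even if the weight depends on $d$ and $\nu$ and changes sign. The limiting efficiency is arbitrarily small for $\nu$ just above 2. At the same distributions, the spatial depth has $e^*=1$ in every dimension.

*Illustration.* The obstruction is already present for $d=3$. For the Tukey depth and $\nu=7$, the function $b(r)=r^4-r^2$ solves $b=\mathcal Pb$, and Lemma 2.2(ii) gives $e_3^*(7)\le594/595$. The computation follows the proof of Theorem 2.6.

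## 3. Application to efficient estimation of location

### 3.1. Asymptotics with varying weights

We need an expansion that is uniform in the weight. As in Gao (2003), it comes from V-statistics. Let $P_n$ be the empirical law of a sample from $P$. For any law $Q$ with $\Gamma(Q)$ invertible, put $V(Q)=\int|\mathrm{IF}(z;Q)|^2\,Q(dz)$.

**Lemma 3.1.** *Let $P$ be centrally symmetric about $\mu$, let $J\in\mathcal J$, and let $N\ge2$. Suppose that $J$, $J'$, $J''$, $1/\alpha$, and $\Gamma(P)^{-1}$ are bounded in norm by $N$, and that $P(|x|>N)\le\alpha/8$. Then, outside an event of probability at most $N^cn^{-1/4}$,*

$$\Big|L(P_n)-\mu-\frac1n\sum_{i=1}^n\mathrm{IF}(X_i;P)\Big|\le n^{-3/4},\qquad |V(P_n)-V(P)|\le n^{-1/4}.$$

*The constant $c$ depends only on $d$.*

**Corollary 3.2.** *Let $F$ have a spherical density with finite Fisher information. Let $T_n$ be translation equivariant and asymptotically linear at $F$, with IF $\psi(|z|)S(z)$ for some $\psi\in L^2(G)$. Then there are nonrandom weights $W_n\in\mathcal W$ whose spatial DL-statistics differ from $T_n$ by $o_p(n^{-1/2})$.*

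### 3.2. An adaptive DL-statistic

We choose the weight by minimizing an estimated variance, as Jaeckel (1971b) did for the trimmed mean. We also split the sample, as in Bickel (1982). No density or score is estimated.

Fix a list $J_1,J_2,\ldots$ of one of two types. A *scalar list* is drawn from the maps $W(1-|u|)I$ with $W\in\mathcal W$, and a *matrix list* is drawn from $\mathcal J$. In either case, every member of the class must be a $C^1$ limit of listed maps that vanish outside a common ball of radius less than one. Such lists exist by separability. Let $\alpha_j$ be a trimming constant for $J_j$, and let $C_j$ bound $J_j$ and its first two derivatives. Take $m=m_n\to\infty$ with $m/n\to0$.

1. From the first $m$ observations compute the multivariate $t_2$ M-estimator $(\hat\mu,\hat\Sigma)$. Put $Y_i=\hat\Sigma^{-1/2}(X_i-\hat\mu)$ for $i>m$.
2. Let $Q_m$ be the empirical law of the next $m$ of the $Y_i$. Call $j$ *eligible* if $j$, $C_j$, $1/\alpha_j$, and $|\Gamma_j(Q_m)^{-1}|$ are at most $\log m$, and $Q_m(|y|>\log m)\le\alpha_j/16$. Let $\hat\jmath$ be the first eligible index that minimizes $V_j(Q_m)$.
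3. Compute the statistic $\hat L$ in (5) from the remaining $Y_i$, with weight $J_{\hat\jmath}$. Put $\hat\theta_n=\hat\mu+\hat\Sigma^{1/2}\hat L$.

If step 2 or 3 is undefined, put $\hat\theta_n=\hat\mu$.

**Theorem 3.3.** *Let $X_1,X_2,\ldots$ be i.i.d. with a density $p_0$ that is centrally symmetric about $\mu$. Suppose that $p_0$ has finite Fisher information matrix $\mathcal I$, and put $\ell=-\nabla p_0/p_0$. Assume one of the following:*

*(i) $p_0$ is elliptical and the list is scalar;*

*(ii) $p_0$ is positive and continuous and the list is a matrix list.*

*Then*

$$\hat\theta_n-\mu=\frac1n\sum_{i=1}^n\mathcal I^{-1}\ell(X_i)+o_p(n^{-1/2}),$$

*so that $\sqrt n(\hat\theta_n-\mu)\xrightarrow{d}N(0,\mathcal I^{-1})$. With a scalar list, $\hat\theta_n$ is affine equivariant.*

The theorem is asymptotic. We make no claim about the finite sample efficiency or the breakdown point of $\hat\theta_n$.

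## 4. Appendix: Proofs

We use the following fact several times.

$(\ast)$ If $h$ is locally absolutely continuous on $(0,\infty)$, and $h'$ and $h/r$ are Lebesgue integrable, then $\int h'=0$.

Indeed, $h$ has limits at both endpoints, and integrability of $h/r$ forces them to vanish.

**Proof of Lemma 2.1.** We have $g'=\{(d-1)/r-\phi\}g$. Applying $(\ast)$ to $\lambda(\cdot,s)g$ and using (A3) gives $\int\lambda(r,s)\phi(r)\,G(dr)=1$. By admissibility and Fubini's theorem,

$$\langle\psi_w,\phi\rangle=\int(rw\phi-rw')\,dG,$$

with both terms integrable. Applying $(\ast)$ to $rwg$ shows that this equals $d\int w\,dG$. Finally, the covariance of the IF is $d^{-1}\|\psi_w\|^2(\int w\,dG)^{-2}I$, and the Cramér–Rao bound is $d\|\phi\|^{-2}I$. □

**Proof of Lemma 2.2.** For $v\in L^2(G)$ put $M(s)=\int_0^s rv\,dG$. Then $\int|M|s^{-2}ds\le\int|v|\,dG$. Also

$$\frac{\lambda(r,s)}r=-\int_r^\infty\Big\{\partial_t\lambda(t,s)-\frac{\lambda(t,s)}t\Big\}\frac{dt}t,$$

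and the corresponding absolute integral is at most $2\sup_t\lambda(t,s)/r$. Fubini's theorem gives

$$\int\lambda(r,s)v(r)\,G(dr)=-\int_0^\infty\Big\{\partial_r\lambda(r,s)-\frac{\lambda(r,s)}r\Big\}M(r)\,\frac{dr}r.\tag{9}$$

(i) For $W\in\mathcal W$, integration by parts yields

$$0=\langle\psi_w,v\rangle=-\int w'(s)\{M(s)+sg(s)b(s)\}\,ds.$$

Here $w'=W'(\delta)\delta'$, and $W'$ is an arbitrary test function on the range of $\delta$. Hence $M=-sgb$ a.e. This gives $b/r\in L^1(G)$, and (9) gives $b=\mathcal Pb$. If $b=0$ $G$-a.e., then $M=0$ and so $v=0$.

(ii) Equation (3) says that $(rgb)'=-rvg$. Thus $rgb$ has a limit at zero, and this limit vanishes because $b/r\in L^1(G)$. Therefore $M=-rgb$, and (9) gives $\int\lambda(r,s)v(r)\,G(dr)=\mathcal Pb(s)=b(s)$. For admissible $W$, Fubini's theorem now yields

$$\langle\psi_w,v\rangle=\int(rwv-rw'b)\,dG=-\int(wrgb)'\,dr.$$

This vanishes by $(\ast)$, since $\int|wb|\,dG\le\|rw\|\,\|b/r\|$. The bound on $e^*$ follows from Lemma 2.1 and Bessel's inequality. □

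**Proof of Lemma 2.3.** Direct differentiation gives

$$\partial_\rho\frac{T-\rho}\Delta=-\frac{1-T^2}{\Delta^3},\qquad \partial_T\frac{T-\rho}\Delta=\frac{1-\rho T}{\Delta^3}.$$

By the first identity and Fubini's theorem, $\kappa$ is absolutely continuous with $\kappa'=-B$. Clearly $\kappa(0)=1/d$ and $\kappa(\infty)=0$.

The density of $T$ is proportional to $(1-t^2)^{(d-3)/2}$. Hence, for smooth $h$ and $j=0,1$,

$$(d-1+2j)\,E\{T(1-T^2)^jh(T)\}=E\{(1-T^2)^{j+1}h'(T)\}.$$

For $\rho\ne1$ this gives $(d-1)\kappa=A-\rho B$ and

$$B(\rho)=\frac{3\rho}{d+1}\,E\frac{(1-T^2)^2}{\Delta^5}>0.\tag{10}$$

Since $\Delta(1/\rho)=\Delta(\rho)/\rho$, we have $A(1/\rho)=\rho^3A(\rho)$ and $B(1/\rho)=\rho^3B(\rho)$.

Let $0<\rho<1$, and put $I_j=\int_0^\rho t^jB(t)\,dt$. Then $\kappa(\rho)=1/d-I_0$ and $\kappa(1/\rho)=I_1$. It follows that

$$K(\rho)=\rho(1+\rho)B(\rho)+I_0-I_1,\tag{11}$$

$$2\{A(\rho)A(1/\rho)\}^{1/2}=2\rho^{-3/2}A(1/\rho)=2\rho^{1/2}B(\rho)+2(d-1)\rho^{-3/2}I_1.\tag{12}$$

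By (11), $K(\rho)$ exceeds both $\rho B(\rho)$ and $\rho^{-1}B(1/\rho)=\rho^2B(\rho)$. Since $K(\rho)=K(1/\rho)$, this proves the lower bounds in (4).

For the upper bound, note that $\Delta(t)^2/(1+t)^2=1-2(1+T)t/(1+t)^2$ decreases on $(0,1)$. By (10), $B(t)(1+t)^5/t$ increases there. Since $(1+u)/(1+\rho u)$ increases in $u$, the function $B(\rho u)$ equals $u(1+u)^{-5}$ times an increasing function of $u\in(0,1)$. Chebyshev's association inequality gives

$$\frac{I_1}{\rho I_0}\ge\frac{\int_0^1u^2(1+u)^{-5}du}{\int_0^1u(1+u)^{-5}du}=\frac5{11}>\frac13.$$

Using the arithmetic–geometric mean inequality, we obtain

$$I_0-I_1\le(3/\rho-1)I_1\le2\rho^{-3/2}I_1.$$

Also $\rho(1+\rho)<2\rho^{1/2}$. Comparing (11) with (12) proves the upper bound for $\rho<1$. Both sides are invariant under $\rho\mapsto1/\rho$. □

**Proof of Theorem 2.4.** Write $\rho=s/r$. By symmetry, $R_F(x)=q(|x|)S(x)$, where $q(s)=\int E\{(\rho-T)/\Delta\}\,G(dr)$. The density is locally bounded off the origin, so $q$ is $C^1$ on $(0,\infty)$, with

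$$s\,q'(s)=\int\rho A(\rho)\,G(dr)>0.\tag{13}$$

By Theorem 2.1 of DSZ, the IF of the depth at $x\ne0$ is $q(|x|)-S(x)^{\top}S(x-z)$. Hence $\lambda(r,s)=\kappa(\rho)/q'(s)$. Lemma 2.3 and (13) give (A1)–(A3), and also

$$\partial_r\lambda-\lambda/r=k(\rho)/\{rq'(s)\}.$$

Let $v$ and $b$ be as in Lemma 2.2(i), and put $\beta(r)=b(r)/r\in L^1(G)$. The equation $b=\mathcal Pb$ reads

$$\beta(s)\int\rho A(\rho)\,G(dr)=\int k(\rho)\beta(r)\,G(dr).\tag{14}$$

Its left side equals $q'(s)b(s)=\int\kappa(\rho)v(r)\,G(dr)$, which is bounded in $s$. Therefore

$$\iint\rho A(\rho)\beta(s)^2\,G(dr)G(ds)<\infty.$$

By (4),

$$2\rho B(\rho)|\beta(s)\beta(r)|\le2\{\rho A(\rho)\beta(s)^2+\rho^{-1}A(1/\rho)\beta(r)^2\}.$$

Since $|k|\le\rho B+1/d$, the function $k(\rho)\beta(s)\beta(r)$ is integrable for $G\times G$.

Multiply (14) by $\beta(s)$, integrate against $G(ds)$, and symmetrize in $r$ and $s$. This gives

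$$\iint\Big\{\rho A(\rho)\beta(s)^2+\rho^{-1}A(1/\rho)\beta(r)^2-K(\rho)\beta(s)\beta(r)\Big\}G(dr)G(ds)+\frac1d\Big(\int\beta\,dG\Big)^2=0.$$

By (4), the expression in braces is a positive definite quadratic form in $(\beta(s),\beta(r))$ whenever $r\ne s$. Hence $\beta=0$ $G$-a.e., and so $v=0$. The $\psi_w$ form a linear space, which is therefore dense. The last assertion follows from Lemma 2.1. □

**Proof of Theorem 2.5.** Write $R=R_P$. This map is a homeomorphism of $\mathbb R^d$ onto the open unit ball (Koltchinskii, 1997). Since the density is locally bounded, $R$ is $C^1$, with positive definite derivative

$$H(x)=\int\frac{I-S(x-y)S(x-y)^{\top}}{|x-y|}\,P(dy).$$

Thus $R$ is an odd $C^1$ diffeomorphism, and each $\Psi_J$ is odd and bounded.

The rows of $J$ can be chosen separately. So it suffices to consider a real odd $v\in L^2(P)$ that is orthogonal to the first coordinate of every $\Psi_J$. Put

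$$\Phi(x)=\int(|x-z|-|z|)\,v(z)\,P(dz),\qquad\beta=H^{-1}\nabla\Phi.$$

Then $\Phi$ is odd and $C^1$, and $\beta$ is even and continuous. Let $\xi$ be the first row of $J\circ R$, written as a column, and let $\xi'$ be its Jacobian matrix. Since $\int v\,dP=0$, orthogonality means that

$$\int\{\xi(x)^{\top}x\,v(x)+x^{\top}\xi'(x)\beta(x)\}\,P(dx)=0.\tag{15}$$

By approximation, (15) holds for all even, compactly supported $C^1$ fields $\xi$. It holds for odd fields by parity, and hence for all such fields.

Take $\xi(x)=h(x)\Omega x$, where $h$ is a test function and $\Omega$ is antisymmetric. Then $\xi^{\top}x=0$, and differentiation gives $x^{\top}\xi'=-\xi^{\top}$. So (15) implies $(\Omega x)^{\top}\beta(x)=0$ for every $\Omega$. For $x\ne0$, this makes $\beta(x)$ parallel to $x$. Thus $\nabla\Phi(x)$ is parallel to $H(x)x=\nabla\Phi^*(x)$, where

$$\Phi^*(x)=x^{\top}R(x)-\int(|x-z|-|z|)\,P(dz)=\int\{|z|+z^{\top}S(x-z)\}\,P(dz).$$

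The function $\Phi^*$ is even and vanishes at the origin. Its radial derivative is positive, because $x^{\top}H(x)x>0$. The last integrand is nonnegative and nondecreasing along rays. By monotone convergence and symmetry, $\Phi^*$ tends to the same limit $\int|z|\,P(dz)\in(0,\infty]$ along every ray.

Consequently, the level set of $\Phi^*$ through any $x\ne0$ is a $C^1$ radial graph over the sphere. It is connected, since $d\ge2$, and it contains $-x$. The function $\Phi$ is constant on this set. As $\Phi$ is odd, $\Phi(x)=0$. Hence $\beta=0$, and (15) gives $v=0$. □

**Proof of Theorem 2.6.** Constants $C$ below may depend on $\nu$ and the law of $\eta$, but not on $d$.

*Step 1: the operator.* Let $\tau$ be the density of $T$, and let $\kappa_0(r,t)=E\{T\,1(rT>t)\}$. We have

$$\kappa_0=\frac{(1-t^2/r^2)\,\tau(t/r)}{d-1},\qquad\partial_r\kappa_0=\frac{t^2\,\tau(t/r)}{r^3}.$$

The joint density of $(X_1,|X|)$ is $\tau(t/r)g(r)/r$. Together with (7), these facts verify (A1)–(A3). They also give $\mathcal P=\mathcal S\mathcal P_0$, where, with $T=X_1/|X|$,

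$$\mathcal P_0b(t)=E\Big\{\frac{dT^2-1}{d-1}\,b(|X|)\,\Big|\,X_1=t\Big\},\qquad\mathcal Sh(s)=E\{h(X_1)\mid X_1+\eta=s\}.$$

Put $\omega(t)=(1+t^2)^{1/2}$. The variable $U=(1+X_1^2)/(1+|X|^2)$ is independent of $X_1$ and has the Beta$((\nu+1)/2,(d-1)/2)$ law. For fixed $a<(\nu+1)/2$ and large $d$, both $EU^{-a}$ and $E\{U^{-a}/(1-U)\}$ are of order $d^a$.

Given $X_1=t$, we have $\omega(|X|)^2=\omega(t)^2/U$ and $U-T^2=U(1-U)/(\omega(t)^2-U)$. For fixed $U$ it follows that

$$0\le U-T^2\le\frac U{\omega(t)^2},\qquad|\partial_tT^2|\le\frac{2U}{(1-U)\,\omega(t)^3},\qquad\big|\partial_t|X|\big|\le U^{-1/2}.\tag{16}$$

Let $\mathcal B$ be the Banach space of $C^1$ functions on $\mathbb R$ with finite norm

$$\|h\|_*=\sup\omega^{-3/2}(|h|+\omega|h'|).$$

The marginal density $f_1$ is proportional to $\omega^{-\nu-1}$. The ratio $\omega(s-\eta)/\omega(s)$ and its inverse are at most $2\omega(\eta)$. Hence $p\asymp\omega^{-\nu-1}$. Moreover $\mathcal Sh(s)=E\{h(s-\eta)\pi(s,\eta)\}$, where $\pi=f_1(s-\eta)/p(s)$ satisfies

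$$E\pi=1,\qquad\pi+\omega(s)|\partial_s\pi|\le C\omega(\eta)^{\nu+2}.$$

All moments of $\eta$ are finite. Therefore $\mathcal S$ is bounded on $\mathcal B$, and $\mathcal S\omega^{2a}\le C\omega^{2a}$ for $0\le a\le1$. By the mean value theorem, $h=\mathcal S\omega^{2a}-\omega^{2a}$ satisfies

$$|h|+\omega|h'|\le C\omega^{2a-1},\qquad1\le a\le5/4.\tag{17}$$

*Step 2: the case $\nu\le2$.* Let $v$ and $b$ be as in Lemma 2.2(i). By the Cauchy–Schwarz inequality,

$$|b(s)|\le\|v\|\,\frac{\Pr(X_1+\eta>s)^{1/2}}{p(s)}\le C\|v\|\,\omega(s)^{2a},\qquad a=\frac{2+\nu}4.$$

If $\nu<2$, then $a<1$. Any function $h$ with $|h|\le\omega^{2a}$ satisfies

$$|\mathcal Ph|\le C\omega^{2a}\,\frac{E\{(dU+1)U^{-a}\}}{d-1}\le Cd^{a-1}\omega^{2a}.$$

For large $d$, the equation $b=\mathcal Pb$ therefore forces $b=0$.

If $\nu=2$, then $1/U-1$ is distributed as $\chi^2_{d-1}/\chi^2_3$, so

$$\frac{E|d-1/U|}{d-1}\longrightarrow E|1-\chi_3^{-2}|=E|\chi_1^2-1|=\Big(\frac8{\pi e}\Big)^{1/2}<0.97.$$

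By (16), $|dT^2-1|\le|dU-1|+dU/\omega(t)^2$. Also $EU=3/(d+2)$. Thus, for large $d$, the bound $|h|\le\omega^2+c_0$ implies

$$|\mathcal P_0h|\le0.97\,\omega^2+2+4c_0/(d-1).$$

By (17), $\mathcal S\omega^2\le1.01\,\omega^2+C$. Choosing first $c_0$ and then $d$ large, we obtain $|\mathcal Ph|\le0.98(\omega^2+c_0)$. Again $b=0$. In both cases the $\psi_w$ are dense, which proves (i).

*Step 3: a fixed point for $\nu>2$.* Differentiating under the expectation and using (16) gives

$$\|\mathcal P_0h\|_*\le C\|h\|_*\,E\Big\{\Big(\frac U{1-U}+\frac1d\Big)U^{-3/4}\Big\}\le Cd^{-1/4}\|h\|_*.$$

So $\mathcal P$ has norm at most $1/2$ on $\mathcal B$ for large $d$.

For $1\le a<\nu/2$, the beta moment recursion gives

$$\Lambda_d(a):=\frac{E\{(dU-1)U^{-a}\}}{d-1}=\frac{\nu-2a}{\nu+1-2a}\,EU^{1-a}.$$

We have $\Lambda_d(1)<1$, while $\Lambda_d(a)\to\infty$ for each fixed $a\in(1,\nu/2)$. Hence there are $a=a_d>1$ with $a_d\to1$ and $\Lambda_d(a_d)=1$. For these exponents $EU^{1-a}$ is bounded, and so is $E\{U^{1-a}/(1-U)\}$. Moreover,

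$$\mathcal P_0\omega^{2a}-\omega^{2a}=-\frac d{d-1}\,\omega^{2a}\,E\{(U-T^2)U^{-a}\}.$$

By (16), this function has bounded norm in $\mathcal B$. With (17) we get $\|\mathcal P\omega^{2a}-\omega^{2a}\|_*\le C$. Therefore

$$b=\omega^{2a}+h,\qquad h=(I-\mathcal P)^{-1}(\mathcal P\omega^{2a}-\omega^{2a}),$$

solves $b=\mathcal Pb$, and $\|h\|_*\le C$.

*Step 4: the limiting angle.* Put $\zeta=d/|X|^2$. It converges in law to $\zeta_0\sim\chi^2_\nu$, and $E\zeta^\gamma$ stays bounded for each fixed $\gamma>-\nu/2$. Since $\phi(r)=(\nu+d)r/(1+r^2)$, we have

$$d^{-1/2}\phi(|X|)=\frac{(1+\nu/d)\,\zeta^{1/2}}{1+\zeta/d}.$$

For the function $v$ in (3), direct calculation gives

$$d^{1/2-a}v(|X|)=\zeta^{-1/2}(\zeta^{-1}+d^{-1})^{a-1}(\nu-2a-\zeta)+\mathcal R,$$

$$|\mathcal R|\le Cd^{-1/4}(\zeta^{-1}+d^{-1})^{1/4}(1+\zeta).$$

Because $a_d\to1$ and $\nu>2$, the squares of these normalized variables are uniformly integrable. Also $b/r\in L^2(G)$ for large $d$. The two variables converge jointly in law to $\zeta_0^{1/2}$ and $\zeta_0^{-1/2}(\nu-2-\zeta_0)$. These limits have second moments $\nu$ and $2$, and their product has mean $-2$. Thus $\cos^2(v,\phi)\to2/\nu$.

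Lemma 2.2(ii) gives $\limsup e_d^*(\nu)\le1-2/\nu$. The weight $W\equiv1$ is admissible, so (8) gives the matching lower bound. □

*Computation for the illustration.* Here $\mathcal P=\mathcal P_0$, $EU^{-1}=4/3$, and $EU^{-2}=2$. For $b=r^4-r^2$,

$$\mathcal Pb(t)=\tfrac12E\{(3\omega^2-2-\omega^2/U)(\omega^2/U-2)\}=\omega^4-3\omega^2+2=b(t).$$

Formula (3) gives $v=r(3r^4-12r^2+5)/(1+r^2)$. For $j=1,\ldots,5$, the integrals $\int r^{2j}(1+r^2)^{-2}dG$ are proportional to $7,5,7,21,231$. Hence $\cos^2(v,\phi)=(-4)^2/(1360\cdot7)=1/595$.

**Proof of Lemma 3.1.** The value of $c$ may change from line to line. Write $R=R_P$ and $R_n=R_{P_n}$. Conditioning on $X_i$ gives $E|R_n(X_i)-R(X_i)|^2\le1/n$. Hence, using only the bounds on $J$ and $J'$,

$$E|\Gamma(P_n)-\Gamma(P)|^2\le N^c/n.\tag{18}$$

Let $\mathcal E$ be the event that $P_n(|x|>N)\le\alpha/4$ and $|\Gamma(P_n)-\Gamma(P)|\le1/(2N)$. By Chebyshev's inequality, its complement has probability at most $N^c/n$.

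We have $|S(x-y)-S(x)|\le2|y|/|x|$. On $\mathcal E$, both $|R(x)|$ and $|R_n(x)|$ are therefore at least $1-\alpha$ whenever $|x|>4N/\alpha$. Also $|\mu|\le N$ by symmetry. So in (5) and (6) we may replace $x-\mu$ by the bounded function $\bar x=(x-\mu)1(|x|\le4N/\alpha)$.

Put $h(x,z)=J'(R(x))[S(x-z)-R(x)]\,\bar x$. On $\mathcal E$, Taylor's formula gives

$$\Gamma(P_n)\{L(P_n)-\mu\}=\frac1n\sum_iJ(R(X_i))\bar X_i+\frac1{n^2}\sum_{i,j}h(X_i,X_j)+\mathcal R_n,$$

with $E(|\mathcal R_n|1_{\mathcal E})\le N^c/n$. The kernel $h$ is bounded by $N^c$, and $\int h(x,z)\,P(dz)=0$. By the Hoeffding decomposition, the double sum equals $n^{-1}\sum_j\int h(x,X_j)\,P(dx)$, up to an error of $L^2$ norm at most $N^c/n$.

The leading terms sum to $n^{-1}\sum_i\Psi_J(X_i)$. This is centered and has $L^2$ norm at most $N^cn^{-1/2}$. By (18) and the Cauchy–Schwarz inequality, replacing $\Gamma(P_n)^{-1}$ by $\Gamma(P)^{-1}$ costs at most $N^c/n$ in $L^1(\mathcal E)$. Markov's inequality gives the first assertion.

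For the second, consider $\mathrm{IF}(X_j;P_n)$ on $\mathcal E$. Replace $R_n$, $\Gamma(P_n)$, and $L(P_n)$ by $R$, $\Gamma(P)$, and $\mu$. Then replace the integral against $P_n$ by the integral against $P$. All factors are bounded by $N^c$, and each replacement costs at most $N^cn^{-1/2}$ in $L^1(\mathcal E)$. The average of $|\mathrm{IF}(X_j;P)|^2$ is within $N^cn^{-1/2}$ of $V(P)$ in $L^1$. Apply Markov's inequality again. □

**Proof of Corollary 3.2.** Finite Fisher information implies that $f$ has a version continuous on $(0,\infty)$, and that the location model is locally asymptotically normal. Equivariance and Le Cam's third lemma give $\langle\psi,\phi\rangle=d$.

By Theorem 2.4, choose trimming weights with $\psi_{w_j}\to\psi$ in $L^2(G)$. Then $\int w_j\,dG\to1$ by Lemma 2.1, so the IFs converge to that of $T_n$ in $L^2(F)$. Let $j=j_n\to\infty$ so slowly that Lemma 3.1 applies with $N=\log n$ for large $n$. □

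**Proof of Theorem 3.3.** The $t_2$ M-functional is affine equivariant and weakly continuous at every law with a density (Dudley, Sidenko, and Wang, 2009). Thus $(\hat\mu,\hat\Sigma)\to(\mu,\Sigma)$ almost surely, for some positive definite $\Sigma$. Let $F_*$ be the law of $\Sigma^{-1/2}(X-\mu)$. In case (i) it is spherical.

*Step 1: the best variance on the list.* Let $P$ be a centrally symmetric law with finite Fisher information $\mathcal I_P$ and score $\ell_P$. If $\Gamma(P)$ is invertible, then $L(P_n)$ is translation equivariant and, by Lemma 3.1, asymptotically linear. Le Cam's third lemma gives

$$\int\Psi_J\,\ell_P^{\top}\,dP=\Gamma(P).$$

By linearity in $J$, this also holds when $\Gamma(P)$ is singular. In the invertible case it implies

$$\int|\mathrm{IF}(\cdot\,;P)-\mathcal I_P^{-1}\ell_P|^2\,dP=V(P)-\operatorname{tr}\mathcal I_P^{-1}.\tag{19}$$

By Theorem 2.4 in case (i) and Theorem 2.5 in case (ii), there are listed weights for which $\Psi_J\to\mathcal I_{F_*}^{-1}\ell_{F_*}$ in $L^2(F_*)$. For these weights $\Gamma(F_*)\to I$. Hence

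$$\inf_jV_j(F_*)=\operatorname{tr}\mathcal I_{F_*}^{-1},\tag{20}$$

where the infimum is over $j$ with $\Gamma_j(F_*)$ invertible.

*Step 2: the selected weight.* Condition on the first block, and let $P$ be the conditional law of the $Y_i$. It is the image of $F_*$ under an affine map tending to the identity, and it is centrally symmetric. Thus $\mathcal I_P\to\mathcal I_{F_*}$. For each fixed $j$ with $\Gamma_j(F_*)$ invertible, dominated convergence gives $\Gamma_j(P)\to\Gamma_j(F_*)$ and $V_j(P)\to V_j(F_*)$. The required domination comes from the bounded trimming radius in the proof of Lemma 3.1.

By (18), Chebyshev's inequality, and a union bound, the following hold with probability tending to one:

- $|\Gamma_j(Q_m)-\Gamma_j(P)|\le m^{-1/4}$ for all $j$ with $j,C_j\le\log m$;
- the masses that $Q_m$ and $P$ give to $\{|y|>\log m\}$ differ by at most $m^{-1/4}$.

On this event, for large $m$, every eligible $j$ satisfies the hypotheses of Lemma 3.1 at $P$ with $N=2\log m$. A second union bound gives $|V_j(Q_m)-V_j(P)|\le m^{-1/4}$ for all eligible $j$, with probability tending to one.

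Each fixed $j$ with $\Gamma_j(F_*)$ invertible is eligible with probability tending to one. Therefore $V_{\hat\jmath}(P)\le V_j(F_*)+o_p(1)$ for each such $j$. By (20), the right side of (19) is $o_p(1)$ for the selected weight.

*Step 3: conclusion.* Condition on both blocks. The remaining $n-2m$ observations are independent of $\hat\jmath$. Apply Lemma 3.1 to them, and then use (19). This gives

$$\hat L-\hat\Sigma^{-1/2}(\mu-\hat\mu)=\frac1{n-2m}\sum_{i>2m}\mathcal I_P^{-1}\ell_P(Y_i)+o_p(n^{-1/2}).$$

We have $\hat\Sigma^{1/2}\mathcal I_P^{-1}\ell_P(Y_i)=\mathcal I^{-1}\ell(X_i)$. Since $m/n\to0$, the stated expansion follows.

Finally, an affine transformation of the data changes all the $Y_i$ by one orthogonal matrix. With a scalar list this leaves $\hat\jmath$ unchanged and transforms $\hat L$ by the same matrix. Hence $\hat\theta_n$ is affine equivariant. □
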